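\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Accessibility of Learning Tasks:\\ Annealed SGD Follows Continuous Paths of Minimizers\\ in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

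\begin{abstract}
Achille, Paolini, Mbeng and Soatto conjectured that a local optimizer can solve a learning task whenever the minimizers of its Structure Function form a continuous path. We show that, for efficient algorithms, this is false in the worst case and true after an inverse-polynomial random perturbation of the pre-distribution. For most perturbations, if such a path exists, then stochastic gradient descent stays near the global minimum along all of it, using polynomially many steps. Nothing is assumed about the length of the path or the curvature around it. The result holds for general smooth families of non-convex problems, and it has a converse: without such a path, no local scheme can stay arbitrarily close to the optimum. The proof rests on a quantitative Sard theorem for global minimizers whose constants are polynomial in the dimension.
\end{abstract}

\section{Introduction}

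A hard training problem is often approached through a sequence of easier ones. One relaxes a regularizer little by little, or moves gradually from a source task to a target task, and hopes that the optimizer keeps up with the moving optimum. When does it? How slowly must the problem change? Could a cleverer local method succeed where stochastic gradient descent (SGD) fails?

Achille, Paolini, Mbeng and Soatto \cite{apms} reached these questions from the observation that two tasks can be close in information and yet inaccessible from one another. They conjectured that a topological condition guarantees accessibility: the existence of a continuous path of minimizers of the Structure Function. They proved a version of this for an idealized algorithm, each step of which solves a non-convex problem exactly on a small ball \cite[Section 6.1]{apms}. A real optimizer makes errors, and continuity alone offers no protection against them. The path may be arbitrarily fast, the landscape around it may be flat, and a spurious branch may pass arbitrarily close to it. Our contributions are the following.

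\begin{enumerate}
\item We define the \emph{barrier} of a one-parameter family of problems, which is the loss of optimality that every local scheme must accept (Section~\ref{sec:barrier}). After a small random perturbation, $N$ steps of SGD stay within $B(\sqrt h+N^{-1/6})$ of the \emph{global} minimum, provided $\sqrt h+N^{-1/6}\le1/B$. Here $h$ is the barrier and $B$ is polynomial in the size of the problem (Theorem~\ref{thm:main}). Almost surely, SGD tracks the optimum if and only if there is a continuous path of minimizers (Corollary~\ref{cor:equiv}).

\item We prove the conjecture of \cite{apms}, with polynomial running time, for Gaussian post-distributions and a randomly perturbed pre-distribution (Section~\ref{sec:tasks}). This covers annealing, transfer between two tasks, and the constrained problem that defines the Structure Function. It applies to every ReLU network of bounded depth and every dataset.

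\item We disprove the conjecture for the unperturbed, isotropic pre-distribution (Section~\ref{sec:counter}). There are losses on $k$ weights whose minimizer is unique and moves continuously, but which every algorithm must query $2^{\Omega(k)}$ times to reach inverse-polynomial accuracy.

\item Our main tool is a transversality theorem (Theorem~\ref{thm:sard}). It says that a single random perturbation makes the equation of the path well conditioned at all near-minimizers, at all times simultaneously.
\end{enumerate}

\noindent In particular, for most perturbations, \emph{uniqueness of the global minimizer throughout the schedule is enough for SGD to find it in polynomial time}. We know of no earlier polynomial-time guarantee for continuation on general smooth objectives whose hypothesis on the landscape is purely topological.

\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} recalls the framework of \cite{apms}. Sections~\ref{sec:barrier} and~\ref{sec:reach} treat general families of problems. Sections~\ref{sec:tasks} and~\ref{sec:counter} give the positive and the negative answer for learning tasks. The proofs are in Appendix~\ref{sec:proofs}.

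\subsubsection*{Related work}

Reachability of tasks is studied through a path-integral approximation in \cite{ams}. The closest rigorous results concern graduated optimization and homotopy methods. The analysis of \cite{mobahi} assumes that the intermediate problems can be solved. Hazan, Levy and Shalev-Shwartz \cite{hazan} obtain global convergence when successive minimizers are close and each problem is strongly convex around its minimizer, and they ask whether these conditions are necessary. Gargiani et al.\ \cite{gargiani} replace strong convexity by a local Polyak--\L ojasiewicz inequality. These works have better rates than ours, but such curvature conditions can fail for every value of the perturbation (Example~\ref{ex:flat}). Annealed Langevin dynamics has been analyzed in terms of the Wasserstein action of a path of Gibbs measures \cite{guo} and of weak Poincar\'e constants \cite{ozgul}. Both hypotheses are quantitative. Annealed variational inference is analyzed for Gaussian mixtures in \cite{fogliani}.

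The use of Sard's theorem to make a homotopy regular with probability one is due to Chow, Mallet-Paret and Yorke \cite{chow}, and it gives no bound on the running time. Smoothed analysis provides such bounds for path-following in linear programming \cite{spielman} and for complex polynomial systems \cite{burgisser}. See \cite{cortild} for recent work on gradient methods. The quantitative Sard theorem is due to Yomdin \cite{yomdin}; see \cite{lerario} for the role of the dimension. We borrow from it the strategy of covering by cubes and expanding in each. Applied directly, this strategy loses a factor exponential in the dimension. We avoid the loss by taking the cubes in Minty's coordinates for monotone sets \cite{minty}, which were used for non-linear costs in \cite{mccann}.

\section{Preliminaries and nomenclature}
\label{sec:prelim}

A model $p_w(y|x)$ with weights $w\in\R^k$ and a dataset $\D$ define the loss $L_\D(w)=-\sum_i\log p_w(y_i|x_i)$. Fix an exponent $q$. We call $L:\R^k\to[0,\infty)$ \emph{admissible with constant} $\Lambda\ge1$ if it is locally Lipschitz and
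\[
L(w)+|\nabla L(w)|\le\Lambda(1+|w|)^q\quad\text{almost everywhere}.
\]
The cross-entropy loss of a ReLU network of depth $q$ is admissible, with $\Lambda$ polynomial in $k$, the number of samples and the norm of the inputs. The letter $C$ denotes constants that depend at most on $q$.

\subsection{Information in the weights}

Let $\A$ be either the space of symmetric $k\times k$ matrices or the space of diagonal ones, and let $\pi$ be the orthogonal projection onto $\A$. All results hold for both choices. We identify $\R^k\times\A$ with $\R^d$ by an orthonormal basis. The \emph{post-distributions} are the Gaussians $Q_\theta$ with mean $\mu$ and covariance $A^2$, where $\theta=(\mu,A)$ and $A\in\A$ is positive definite. A bar denotes expectation under $Q_\theta$, as in $\bar L(\theta)=\E_{Q_\theta}L$.

The \emph{pre-distribution} is an isotropic Gaussian with a small tilt. For $0<\sigma\le1/(4d)$ and $\xi\in[0,1]^d$, set
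\[
P_\xi(w)\propto\exp\big(-\tfrac12|w|^2+\sigma\,\xi\cdot T(w)\big),\qquad T(w)=\big(w,\pi(ww^\top)\big).
\]
This is a Gaussian whose precision has eigenvalues in $[1/2,3/2]$, and we write $o_\xi$ for its parameter. Up to a rescaling of the weights, $P_0$ is the choice of \cite{apms}. Random pre-distributions are common in practice, for instance in \cite{dziugaite}.

Following \cite{hinton,apms}, the information in the weights is
\begin{equation}
\label{eq:info}
I_\xi(\theta)=\KL(Q_\theta\,\|\,P_\xi)=\tfrac12|\theta|^2-\log\det A-\sigma\,\xi\cdot\bar T(\theta)+c(\xi),
\end{equation}
where $\nabla c(\xi)=\sigma\bar T(o_\xi)$. The \emph{Structure Function} and its \emph{Lagrangian} are
\[
S_\xi(\tau)=\min_{I_\xi(\theta)\le\tau}\bar L(\theta),\qquad C_{\beta,\xi}(\theta)=\bar L(\theta)+\beta I_\xi(\theta).
\]
As in \cite{blundell}, one gradient of the loss gives an unbiased estimate of $\nabla\bar L(\theta)$, namely
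\begin{equation}
\label{eq:estimate}
\big(\nabla L(w),\ \pi(\nabla L(w)Z^\top)\big),\qquad w=\mu+AZ,\quad Z\text{ standard Gaussian}.
\end{equation}

\section{Barrier of a Family of Problems}
\label{sec:barrier}

Consider an objective $f(p,x)$, defined on an open subset of $\R^{1+n}\times\R^d$. The parameter $p=(t,\xi)$ consists of a time $t$ and a perturbation $\xi$. Fix a set $\Xi\subseteq[0,1]^n$, usually the whole cube. For $p\in[0,1]\times\Xi$ we assume that $V(p)=\min_xf(p,x)$ is attained, and we define the \emph{gap} and the set of \emph{near-minimizers} by
\[
G(p,x)=f(p,x)-V(p),\qquad \Near_\eta=\{(p,x):p\in[0,1]\times\Xi,\ G(p,x)\le\eta\}.
\]
``Minimizer'' always means global minimizer.

\begin{definition}
Let $M\ge\max(n,d,4)$. The family $f$ is \emph{$M$-regular} if the following hold.
\begin{itemize}
\item[(R1)] If $(p,x)\in\Near_{1/M}$, then $|x|\le M$. On the closed ball of radius $1/M$ around $(p,x)$, the function $f$ is defined and $C^4$, and its derivatives of orders $1$ to $4$ have norm at most $M$.
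\item[(R2)] If $(p,x),(p,x')\in\Near_{1/M}$, then
\[
|x-x'|\le M\big(|\nabla_\xi f(p,x)-\nabla_\xi f(p,x')|+|\nabla_xf(p,x)|+|\nabla_xf(p,x')|\big).
\]
\end{itemize}
\end{definition}

\noindent Condition (R1) consists of upper bounds only. Condition (R2) asks that the perturbation act differently on different candidate solutions. It is automatic for a linear tilt $f=F(t,x)-\sigma\xi\cdot x$ once $M\ge1/\sigma$, whatever $F$ is.

\begin{definition}
Fix $\xi\in\Xi$ and a minimizer $x_0$ at time $0$. A \emph{path} is a continuous curve $(t(s),x(s))$ in the domain of $f(\cdot,\xi,\cdot)$, with $t(s)\in[0,1]$, that starts at $(0,x_0)$ and ends at time $1$. It is a \emph{path of minimizers} if $G$ vanishes on it. The \emph{barrier} is
\[
h=\inf_{\text{paths}}\ \max_s\ G(t(s),\xi,x(s)).
\]
\end{definition}

\noindent Time may pause, or even run backward, along a path. If the minimizer is unique for every $t$, then it is a function of $t$ with compact graph, so it forms a path of minimizers.

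Call a finite sequence of points $(t_i,x_i)$ from $(0,x_0)$ to time $1$ an \emph{$\eps$-chain} if consecutive points are within distance $\eps$ and all gaps are at most $\eps$. Any local scheme that tracks the optimum produces such a chain, whatever knowledge or computing power it has.

\begin{proposition}
\label{prop:lower}
If $f$ is $M$-regular and there is an $\eps$-chain with $\eps\le1/M$, then $h\le3M\eps$.
\end{proposition}

One might hope that a random perturbation makes each problem of the family strongly convex near its minimizer. It does not.

\begin{example}[Flat segments]
\label{ex:flat}
Let $f=(|x|-1)_+^6-(2t-1+\xi/2)x$ on the real line. For every $\xi$ there is a time $t^*$ at which all of $[-1,1]$ is optimal, and the path of minimizers crosses this interval in zero time. Just after $t^*$, the near-minimizer $x=0$ has gap at least $2(t-t^*)$ and squared gradient $4(t-t^*)^2$. So neither local strong convexity nor a Polyak--\L ojasiewicz inequality holds uniformly in time.
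\end{example}

\section{Local Reachability in Polynomial Time}
\label{sec:reach}

\begin{definition}[Annealed SGD]
\label{def:sgd}
Given a number of steps $N$, start at $x_0$, let $t_j=j/N$, and iterate
\[
x_{j+1}=x_j-N^{-2/3}\,\hat g_j,\qquad 0\le j<N.
\]
Whenever $(t_j,\xi,x_j)\in\Near_{1/M}$, we require that, given the past, $\hat g_j$ has mean $\nabla_xf(t_j,\xi,x_j)$ and second moment at most $M$. A run that leaves the domain of $f$ is assigned an infinite gap.
\end{definition}

\begin{theorem}[SGD competes with every local scheme]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ be $M$-regular, let $\delta\in(0,1)$, and put $B=(M/\delta)^C$. For every $\xi\in\Xi$ outside a set of Lebesgue measure at most $\delta$, and every minimizer $x_0$ at time $0$:
\begin{enumerate}
\item If $\sqrt h+N^{-1/6}\le1/B$, then with probability at least $1-\delta$ annealed SGD satisfies
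\[
\max_{0\le j\le N}\ G(t_j,\xi,x_j)\le B\big(\sqrt h+N^{-1/6}\big).
\]
\item The barrier is zero if and only if there is a path of minimizers.
\end{enumerate}
\end{theorem}

\noindent The barrier and the gap refer to the perturbed problem. Together with Proposition~\ref{prop:lower}, the theorem gives an exact criterion.

\begin{corollary}
\label{cor:equiv}
Let $f$ be $M$-regular. For almost every $\xi\in\Xi$, the following are equivalent:
\begin{itemize}
\item[(a)] there is a path of minimizers;
\item[(b)] there is an $\eps$-chain for every $\eps>0$;
\item[(c)] the largest gap of annealed SGD tends to $0$ in probability as $N\to\infty$.
\end{itemize}
\end{corollary}

\begin{example}[Weight decay toward the initialization]
Let $L\ge0$ be $C^4$ with derivatives of polynomial growth, and let $f=tL(w)+\frac12|w-\sigma\xi|^2$. This family is regular, and Definition~\ref{def:sgd} is ordinary SGD on the weights.

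For instance, let $L(W)=\ell(WW^\top)$, with $W$ square and $\ell$ convex, as for a layer with quadratic activations. Write $W_0=\sigma\xi$, which is almost surely invertible. The minimum of $f$ over $WW^\top=X$ is $t\ell(X)+\frac12\tr X-\tr(W_0^\top XW_0)^{1/2}$, up to a constant. This is strictly convex and has an invertible minimizer, which determines $W$ by polar decomposition. Hence $h=0$. This landscape is well understood, but here a polynomial rate follows from uniqueness alone, with no estimate on saddle points.
\end{example}

\subsection{Transversality at Near-Minimizers}

The path solves the equation $\nabla_xf=0$ in the unknowns $(t,x)$. Its Jacobian is the $d\times(1+d)$ matrix
\[
J=\big[\ \partial_t\nabla_xf\ \ \ \nabla_x^2f\ \big].
\]
In Example~\ref{ex:flat} the Hessian vanishes, but $J$ has full rank. The next theorem shows that full rank is typical, with polynomial bounds.

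\begin{theorem}[Polynomial Sard theorem]
\label{thm:sard}
Let $f$ be $M$-regular and $\delta\in(0,1)$. There is $\kappa\in[(\delta/M)^C,1]$, with $C$ absolute, such that for every $\xi\in\Xi$ outside a set of measure at most $\delta$,
\[
|J(t,\xi,x)^\top v|\ge\kappa|v|\qquad\text{for all }(t,\xi,x)\in\Near_{\kappa^3}\text{ and all }v\in\R^d.
\]
\end{theorem}

\noindent There may be exponentially many critical points, so the proof has to use global optimality. Comparing two minimizers shows that $-\nabla_pf$ is monotone in $p$, up to a Lipschitz error. As a result the vector $z=p-M^{-3}\nabla_pf$ determines the minimizer, ranges over a set of bounded volume, and gives back $p$ through a map with Lipschitz constant $1+1/M$. Volumes can therefore be compared with no exponential loss.

Given Theorem~\ref{thm:sard}, the critical points near the path form a single arc, and by continuity the path fills that arc. So a tube of inverse-polynomial radius around the path contains no spurious branch. Inside the tube a large gap forces a large gradient, and SGD is pushed back toward the optimum.

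\section{Accessibility of Learning Tasks}
\label{sec:tasks}

\subsection{Annealing and Transfer}

For two admissible losses $L_0$ and $L_1$, consider
\begin{equation}
\label{eq:family}
f(t,\xi,\theta)=(1-t)\bar L_0(\theta)+t\bar L_1(\theta)+I_\xi(\theta).
\end{equation}
With $L_0=0$ and $L_1=L_\D/\bar\beta$, this is $C_{\beta,\xi}/\beta$ for $\beta=\bar\beta/t$. The algorithm starts at the pre-distribution and anneals $\beta$ from $\infty$ down to $\bar\beta$. With $L_0=L_{\D_1}/\beta$ and $L_1=L_{\D_2}/\beta$, it fine-tunes an optimal solution of $\D_1$ on $\D_2$.

\begin{theorem}
\label{thm:tasks}
Let $L_0,L_1$ be admissible with constant $\Lambda$. The family \eqref{eq:family} is $M$-regular on $\Xi=[0,1]^d$ with $M=(k\Lambda/\sigma)^C$, and the gradient estimate obtained from \eqref{eq:estimate} satisfies Definition~\ref{def:sgd}.

Consequently, let $\eps,\delta\in(0,1)$ and $N\ge(k\Lambda/(\sigma\delta))^{C}\eps^{-6}$. For all $\xi$ outside a set of measure at most $\delta$, if there is a path of minimizers, then with probability at least $1-\delta$ every iterate of annealed SGD has gap at most $\eps$.
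\end{theorem}

\noindent The perturbation costs little. Near-minimizers have norm at most $(2k\Lambda)^C$, so by \eqref{eq:info} the tilt changes their objective value by at most $\sigma(2k\Lambda)^C$.

The theorem also covers the $\eps$-connected tasks of \cite{apms}. Suppose that $\theta_0,\dots,\theta_l$ are minimizers at times $0=t_0\le\dots\le t_l=1$, with $|\theta_{i+1}-\theta_i|\le\eps\le1/M$. At time $t_{i+1}$ the gap is at most $M\eps^2$ on the segment from $\theta_i$ to $\theta_{i+1}$. The gap is also convex in $t$, because $f$ is affine in $t$. So $h\le M\eps^2$, and for inverse-polynomial $\eps$ the exact local steps of \cite{apms} can be replaced by stochastic gradient steps.

\subsection{Sweeping the Structure Function}

Where the Structure Function is not convex, the minimizers of the Lagrangian jump, although those of the constrained problem may still move continuously. To cover this case we raise the information budget directly.

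Fix $0<\tau_0<\tau_1$ and let $\tau(t)=\tau_0+t(\tau_1-\tau_0)$. The function $I_\xi$ is strongly convex, vanishes at $o_\xi$, and tends to infinity at the boundary of its domain. So for $u\in\R^d\setminus\{0\}$ the ray from $o_\xi$ in direction $u$ contains exactly one point $\Psi(t,\xi,u)$ with information $\tau(t)$. We optimize the direction:
\begin{equation}
\label{eq:sweep}
f(t,\xi,u)=\bar L(\Psi(t,\xi,u))+(|u|-1)^2.
\end{equation}
We restrict attention to budgets that are worth spending. Given $\bar\beta>0$, let $\Xi$ be the set of $\xi$ for which $S_\xi(\tau)+\bar\beta\tau$ is non-increasing on $[0,\tau_1]$. For these $\xi$ the constraint is active, so $V(t,\xi)=S_\xi(\tau(t))$.

\begin{theorem}
\label{thm:sweep}
Let $L$ be admissible with constant $\Lambda$. The family \eqref{eq:sweep} is $M$-regular on $\Xi$, with $M$ polynomial in $k,\Lambda,1/\sigma,1/\bar\beta,1/\tau_0,\tau_1$. The gradient estimate obtained from \eqref{eq:estimate} by the chain rule satisfies Definition~\ref{def:sgd}.

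Consequently, let $\eps,\delta\in(0,1)$ and $N\ge(M/\delta)^C\eps^{-6}$. The following holds for all $\xi\in\Xi$ outside a set of measure at most $\delta$. If there is a continuous path of minimizers of $S_\xi$ over $[\tau_0,\tau_1]$, then annealed SGD from its initial point has expected loss at most $S_\xi(\tau(t_j))+\eps$ at every step $j$, with probability at least $1-\delta$.
\end{theorem}

\section{Failure for the Isotropic Pre-distribution}
\label{sec:counter}

A \emph{query} returns the value and all derivatives of the loss at a chosen weight vector. Every gradient method that samples from $Q_\theta$ interacts with the task in this way.

\begin{theorem}
\label{thm:counter}
Let $k=2m$ and $\xi=0$. There are smooth losses $L_u$, indexed by $u\in\{\pm1\}^m$ and admissible with $q=4$ and $\Lambda=k^{O(1)}$, and there is $\eps=k^{-O(1)}$, such that:
\begin{enumerate}
\item For every $u$ and every $\beta\ge2$, the Lagrangian $C_{\beta,0}$ has a unique minimizer. It depends continuously on $\beta$ and tends to $P_0$ as $\beta\to\infty$.
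\item If $u$ is uniformly random, any randomized algorithm that makes $N$ queries returns a $\theta$ with $C_{2,0}(\theta)<\min C_{2,0}+\eps/4$ with probability at most $(N+1)2^{-m}$.
\end{enumerate}
\end{theorem}

\noindent Every non-negative loss is the cross-entropy of some model on one sample, so these are tasks in the sense of \cite{apms}. In the construction, $m$ pairs of variances break a symmetry as $\beta$ decreases. A term that queries almost never see selects one of the $2^m$ branches.

The same losses refute the constrained form of the conjecture. Let $\tau_1$ be the information of the minimizer at $\beta=2$. By continuity, each $\tau\in(0,\tau_1]$ is the information of the minimizer at some $\beta\ge2$, and that minimizer is the unique solution of $S_0(\tau)$. Solving $S_0(\tau_1)$ with error less than $\eps/4$ solves the problem in part 2.

These losses also remain hard under a sufficiently small inverse-polynomial tilt, since it barely changes the objective. Thus neither the perturbation nor the continuous path can be omitted from Theorem~\ref{thm:tasks}.

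\section{Discussion and Open Problems}

For a generic pre-distribution, the criterion proposed in \cite{apms} is the right one. A continuous path of minimizers is necessary for any local scheme to track the optimum to arbitrary accuracy, and it is sufficient for SGD to do so in polynomial time.

The results have limits. Necessity concerns tracking: a run may lose the optimum at a jump and still end near it. The degrees of our polynomials are large, and they grow with the depth of the network. In Section~\ref{sec:tasks}, SGD is applied to the post-distribution explicitly. We do not address the further suggestion in \cite{apms,ams} that SGD on the loss alone minimizes the Lagrangian implicitly.

Two questions remain. Which architectures and curricula have a small barrier? And when the path does jump, can the cost of crossing be bounded in terms of the task distance of \cite{apms}?

\appendix

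\section{Proofs}
\label{sec:proofs}

Each subsection has a size parameter. We write $X\lesssim Y$, or $X=O(Y)$, if $|X|$ is at most $Y$ times a fixed power of that parameter. A quantity is \emph{small} if it is below a sufficiently negative fixed power of it. Implicit factors never depend on the small quantity.

\subsection{Near-minimizers and transversality}

Here the size parameter is $M$. Write $g=\nabla_xf$, with subscripts for partial derivatives. Thus $Dg=[g_p\ \,g_x]$, $g_p=[g_t\ \,g_\xi]$ and $J=[g_t\ \,g_x]$, and $g_x$ is symmetric.

\begin{lemma}
\label{lem:basic}
Let $a=(p,x)\in\Near_\eta$ with $0<\eta\le1/M$.
\begin{enumerate}
\item If $a'=(p',x')$ has $p'\in[0,1]\times\Xi$ and $|a'-a|\le1/M$, then $|V(p')-V(p)|\le M|p'-p|$ and $G(a')\le G(a)+2M|a'-a|$.
\item If $\eta$ is small, then $|g(a)|\lesssim\sqrt\eta$ and $g_x(a)\succeq-O(\sqrt\eta)\,\Id$.
\item If $\eta$ is small, then $|v|\lesssim|g_\xi(a)^\top v|+|g_x(a)v|$ for all $v$.
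\end{enumerate}
\end{lemma}

\begin{proof}
(1) Evaluate the objective for each parameter at a minimizer for the other, and use (R1).

(2) The step $-g(a)/M^2$ lowers $f$ by at least $|g(a)|^2/(2M^2)$, which is therefore at most $\eta$. For a unit vector $v$ and $s=\eta^{1/4}$,
\[
-2\eta\le f(p,x+sv)+f(p,x-sv)-2f(p,x)=s^2v^\top g_xv+O(s^4).
\]

(3) Let $|v|=1$ and $s=M^{-4}$. Then $(p,x+sv)\in\Near_{1/M}$, and (R2) gives
\[
s\le M\big(s|g_\xi^\top v|+s|g_xv|+Ms^2+2|g(a)|\big).
\]
The last two terms contribute at most $s/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Join consecutive points by segments and apply Lemma~\ref{lem:basic}(1).
\end{proof}

Put $\psi=-\nabla_pf$, $\omega=M^{-3}$ and $z=p+\omega\psi$. Partition $\R^{1+n}$ into cubes of side $r$. A \emph{cell at scale $r$} is the set of points of $\Near_{r^6}$ whose value of $z$ lies in one given cube. Its \emph{shadow} is the set of its $\xi$-coordinates.

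\begin{lemma}
\label{lem:cells}
Let $r$ be small. There are $O(r^{-n-1})$ non-empty cells, each of diameter $O(r)$. The orthogonal projection of a shadow onto any subspace of $\R^n$ of codimension $j\in\{1,2\}$ lies in a compact set of $(n-j)$-dimensional volume $O(r^{n-j})$.
\end{lemma}

\begin{proof}
Since $|\omega\psi|\le M^{-2}$, the number of cells is at most $r^{-n-1}(1+2M^{-2}+2r)^{n+1}\lesssim r^{-n-1}$.

\emph{Diameter.} Let $a=(p,x)$ and $a'=(p',x')$ lie in one cell, and let $\Delta$ denote differences from $a$ to $a'$. Then $|\Delta p|\le\sqrt{n+1}\,r+2M^{-2}\le1/M$. Add the inequalities
\[
f(p',x')\le f(p',x)+r^6,\qquad f(p,x)\le f(p,x')+r^6,
\]
and expand in the parameter. This gives $\Delta p\cdot\Delta\psi\ge-M|\Delta p|^2-2r^6$, and hence
\[
|\Delta z|^2\ge(1-2M^{-2})|\Delta p|^2+\omega^2|\Delta\psi|^2-4\omega r^6.
\]
So $|\Delta p|+|\Delta\psi|\lesssim r$. By Lemma~\ref{lem:basic}, $(p,x')\in\Near_{1/M}$ and $|g(p,x)|+|g(p,x')|\lesssim r$. Now (R2) gives $|\Delta x|\lesssim r$.

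\emph{Linearization.} Fix $a$ in the cell. By Lemma~\ref{lem:basic}(3), $Dg(a)$ is onto, with least singular value $\gtrsim1$. Its kernel $H$ has dimension $n+1$. For $(\dot p,\dot x)\in H$, let $\dot\psi$ and $\dot z$ be the corresponding derivatives at $a$. We have
\[
g_x\dot x=-g_p\dot p,\qquad \dot\psi=-f_{pp}\dot p-g_p^\top\dot x.
\]
Lemma~\ref{lem:basic}(3) gives $|\dot x|\lesssim|\dot p|+|\dot\psi|$, and Lemma~\ref{lem:basic}(2) gives
\[
\dot p\cdot\dot\psi=-\dot p^\top f_{pp}\dot p+\dot x^\top g_x\dot x\ge-M|\dot p|^2-O(r^3)|\dot x|^2.
\]
Therefore $|\dot z|^2\ge(1-3M^{-2})|\dot p|^2+\frac12\omega^2|\dot\psi|^2$. So $\dot z$ is a linear coordinate system on $H$, and $\dot\xi=U\dot z$ for a matrix $U$ with operator norm at most $1+1/M$.

For any $a'$ in the cell, both $g(a)$ and $g(a')$ are $O(r^3)$, so
\begin{equation}
\label{eq:tangent}
Dg(a)(a'-a)=O(r^2).
\end{equation}
Thus $a'-a$ is within $O(r^2)$ of $H$, and $\Delta\xi=U\Delta z+O(r^2)$.

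\emph{Volume.} It follows that the projected shadow lies in a Minkowski sum of $n+1$ segments of length at most $b=(1+1/M)r$ and $n-j$ segments of length $b'\lesssim r^2$. The volume of such a sum is the sum of the absolute determinants of all choices of $n-j$ segments. By Hadamard's inequality it is at most
\[
\sum_{i=0}^{n-j}\binom{n-j}{i}\binom{n+1}{j+1+i}\,b'^{\,i}\,b^{\,n-j-i}\le(n+1)^{j+1}\big(b+(n+1)b'\big)^{n-j}.
\]
This is $O(r^{n-j})$, because $b+(n+1)b'\le(1+2/M)r$ and $n\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sard}]
We use two scales: a small $r_1$, and $r=r_1^2$.

\emph{Two degenerate directions.} Call a point \emph{doubly degenerate} if $|J^\top v|\le r_1|v|$ for all $v$ in some two-dimensional subspace. Suppose a cell at scale $r_1$ contains such a point $a$. For $v$ in the subspace, Lemma~\ref{lem:basic}(3) gives $|g_\xi(a)^\top v|\gtrsim|v|$, so the vectors $g_\xi(a)^\top v$ form a plane in $\R^n$. Pairing \eqref{eq:tangent} with $v$ gives
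\[
(g_\xi(a)^\top v)\cdot\Delta\xi=O(r_1^2)\,|v|
\]
throughout the cell. So the projection of the shadow onto this plane has diameter $O(r_1^2)$. By Lemma~\ref{lem:cells}, the shadow lies in a compact set of volume $O(r_1^4\cdot r_1^{n-2})$. Summing over cells, the $\xi$-coordinates of all doubly degenerate points of $\Near_{r_1^6}$ lie in a set of measure $O(r_1)$.

\emph{One degenerate direction.} In a cell at scale $r$, let $Z$ be the set of points that are not doubly degenerate and that have a unit vector $v$ with $|J^\top v|\le r^2$. Suppose $Z$ is non-empty. Fix $a_0\in Z$, and let $v_0$ be a unit vector minimizing $|J(a_0)^\top v_0|$.

At each point $a$ of the closure $\bar Z$ we have $g(a)=O(r^3)$, and there is a unit vector $v$ with $|J(a)^\top v|\le r^2$. Then $|J(a_0)^\top v|\lesssim r$. All singular values of $J(a_0)$ but the least exceed $r_1$. So we can choose the sign of $v$ in such a way that $|v-v_0|\lesssim r/r_1=r_1$.

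By Lemma~\ref{lem:basic}(3), $|g_\xi(a_0)^\top v_0|\gtrsim1$. Let $e$ be the unit vector in this direction. Take $a,a'\in\bar Z$, with vectors $v,v'$ as above, and suppose that $\xi'-\xi=se$. Put $u=a'-a$. Since $g$ is $C^3$, the trapezoid rule gives
\[
Dg(a)u+Dg(a')u=2\big(g(a')-g(a)\big)+O(r^3)=O(r^3).
\]
Each summand on the left is $O(r^2)$, so
\[
v\cdot Dg(a)u+v'\cdot Dg(a')u=O(r_1r^2).
\]
On the other hand, the $(t,x)$-components of $u$ contribute $O(r^3)$ to this expression, and the $\xi$-component contributes
\[
s\,\big(g_\xi(a)^\top v+g_\xi(a')^\top v'\big)\cdot e=s\,\big(2|g_\xi(a_0)^\top v_0|+O(r_1)\big).
\]
Hence $|s|\lesssim r_1r^2$.

The $\xi$-coordinates of $\bar Z$ thus form a compact set that meets each line parallel to $e$ in a set of diameter $O(r_1r^2)$. By Lemma~\ref{lem:cells} and Fubini's theorem, its volume is $O(r_1r^2\cdot r^{n-1})$. The sum over cells is $O(r_1)$.

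Choose $r_1=\delta M^{-C}$ so that the two exceptional sets have total measure at most $\delta$. The theorem follows with $\kappa=r^2$.
\end{proof}

\subsection{Tracking}

Here the size parameter is $M/\delta$. The families $f(0,\xi,x)$ and $f(1,\xi,x)$, regarded as constant in $t$, are also $M$-regular. Apply Theorem~\ref{thm:sard} to them and to $f$, each with $\delta/3$. Fix $\xi$ outside the three exceptional sets, drop it from the notation, and write $y=(t,x)$. For some $\kappa\gtrsim1$, the least singular value of $J$ is at least $\kappa$ wherever $G\le\kappa^3$. The same holds for $g_x$ if in addition $t\in\{0,1\}$.

\begin{lemma}
\label{lem:tube}
There is $\rho\gtrsim1$, with $\rho\le1/M$, such that the following holds for every small $\eps$ with $h<\eps^2$. There is a finite set $\Gamma$ containing $(0,x_0)$, on which $G\le\eps^2$, such that
\[
\dist(y,\Gamma)\lesssim|g(y)|+\eps\quad\text{on the tube}\quad\mathcal U=\{y\in[0,1]\times\R^d:\dist(y,\Gamma)\le\rho\}.
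\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(2), choose $0<\eps'\lesssim\eps$ so that $|g|\le\kappa\eps'/8$ wherever $G\le\eps^2$. Let $\Gamma=(y_0,\dots,y_l)$ be a sequence from $(0,x_0)$ to time $1$, with gaps at most $\eps^2$ and steps at most $\eps'$, that has as few points as possible. It exists because $h<\eps^2$. By minimality, $|y_j-y_{j'}|>\eps'$ whenever $|j-j'|\ge2$.

On the ball of radius $\rho_1=\kappa/(4M)$ around $y_i$, the matrix $J$ is within $\kappa/4$ of $J(y_i)$. Let $e$ be a unit vector spanning $\ker J(y_i)$. Any vector $u$ satisfies $|u|\le|e\cdot u|+|J(y_i)u|/\kappa$. So, for $y,y'$ in the ball,
\begin{equation}
\label{eq:arc}
|y-y'|\le\tfrac43\big(|e\cdot(y-y')|+|g(y)-g(y')|/\kappa\big).
\end{equation}
If $i\in\{0,l\}$, the bound on $g_x(y_i)$ gives in the same way
\begin{equation}
\label{eq:end}
|y-y'|\lesssim|t-t'|+|g(y)-g(y')|.
\end{equation}
Fix a small $\rho\le\rho_1/3$, and then take $\eps$ small relative to $\rho$. Let $y=(t,x)\in\mathcal U$, with $|y-y_i|\le\rho$.

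\emph{Case 1: an endpoint $\bar y$ of $\Gamma$ is within $2\rho$ of $y_i$.} Follow $\Gamma$ from $\bar y$ for as long as it stays within $\rho_1$ of $\bar y$. It must eventually leave, so the last point of this stretch is at distance at least $\rho_1/2$ from $\bar y$. By \eqref{eq:end}, the times of these two points differ by more than $3\rho$, if $\rho$ was chosen small enough. All times lie in $[0,1]$, the time of $\bar y$ is $0$ or $1$, and $t$ is within $3\rho$ of it. So some point of the stretch has time within $\eps'$ of $t$. Apply \eqref{eq:end} to this point and $y$.

\emph{Case 2: neither endpoint is within $2\rho$ of $y_i$.} Let $y_a,\dots,y_b$ be the maximal stretch around $y_i$ that stays within $2\rho$ of it, and put $s_j=e\cdot(y_j-y_i)$. The numbers $s_j$ move in steps of at most $\eps'$. By \eqref{eq:arc}, $|s_a|\ge\rho$ and $|s_b|\ge\rho$.

Suppose that $s_a$ and $s_b$ have the same sign, say positive. Then some $j\in[a,i-2]$ has $s_j\in[\rho/2,\rho]$, and some $j'\in[i,b]$ has $|s_{j'}-s_j|\le\eps'/2$. By \eqref{eq:arc}, $|y_j-y_{j'}|\le\frac43(\eps'/2+\eps'/4)=\eps'$, which contradicts minimality.

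So the signs are opposite. Since $|e\cdot(y-y_i)|\le\rho$, some point $y_j$ of the stretch has $|e\cdot(y-y_j)|\le\eps'$. Apply \eqref{eq:arc} to $y_j$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Put $\alpha=N^{-2/3}$, $\nu=N^{-1/6}$ and $\eps=\sqrt h+\nu$. By hypothesis $\eps$ is small, and $h<\eps^2$. Lemmas~\ref{lem:basic} and~\ref{lem:tube} give $K\lesssim1$ and $\gamma_0\gtrsim1$, with $\gamma_0\le1/M$, such that for $y\in\mathcal U$,
\begin{equation}
\label{eq:loj}
G(y)\le K\big(|g(y)|+\eps\big),\qquad\text{and}\qquad G(y)\le\gamma_0\ \Longrightarrow\ \dist(y,\Gamma)\le\rho/2.
\end{equation}

Let $Y_j=(t_j,x_j)$. Let $j^*$ be the first index with $Y_j\notin\mathcal U$ or $G(Y_j)>\gamma_0$, and let $j^*=N$ if there is none. The martingale
\[
X_j=\sum_{i<\min(j,j^*)}\alpha\,g(Y_i)\cdot\big(\hat g_i-g(Y_i)\big)
\]
has $\E X_N^2\le M^3\alpha^2N=M^3\nu^2$. Also
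\begin{equation}
\label{eq:steps}
\E\sum_{i<j^*}\alpha^2|\hat g_i|^2\le M\nu^2.
\end{equation}
By the inequalities of Doob and Markov, with probability at least $1-\delta$ we have $\max_j|X_j|\lesssim\nu$ and $\sum_{i<j^*}\alpha^2|\hat g_i|^2\lesssim\nu^2$. We work on this event.

For $i<j^*$, the step from $Y_i$ has length $O(\nu)\le\rho/2$. By \eqref{eq:loj}, it takes place in a ball of radius $\rho$ around a point of $\Gamma$. In particular $Y_{j^*}\in\mathcal U$. Taylor's formula in $x$, followed by the Lipschitz bound in $t$, gives
\[
G(Y_{i+1})-G(Y_i)\le\Big(\frac{2M}{N}-\alpha|g(Y_i)|^2\Big)-(X_{i+1}-X_i)+\frac M2\alpha^2|\hat g_i|^2.
\]
Let $\gamma=K(\sqrt{2M}+1)\eps$. If $G(Y_i)>\gamma$, then $|g(Y_i)|^2\ge2M\nu^2$ by \eqref{eq:loj}, and the first bracket is non-positive.

Given $j\le j^*$, sum from the last index $i\le j$ with $G(Y_i)\le\gamma$, which exists because $G(Y_0)=0$. We obtain
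\[
G(Y_j)\le\gamma+2M/N+O(\nu)\lesssim\eps.
\]
This is less than $\gamma_0$. So neither stopping condition holds at $j^*$, and $j^*=N$.

(2) A path of minimizers gives $h=0$. Conversely, let $h=0$. For $0<\eta\le1/M$ the set $\{y:G(y)\le\eta\}$ is compact, by (R1) and Lemma~\ref{lem:basic}(1). The connected component of $(0,x_0)$ in this set reaches time $1$. These components are nested, so their intersection is a compact connected set of minimizers that reaches time $1$. It lies in the set where $g=0$ and $J$ has full rank, which is a one-dimensional manifold. A connected subset of such a manifold is path-connected.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Apply Theorem~\ref{thm:main} with $\delta=2^{-i}$ for $i\ge1$. Almost every $\xi$ lies in only finitely many of the exceptional sets. For such $\xi$, part 1 shows that (a) implies (c). Proposition~\ref{prop:lower} and part 2 show that (b) implies (a). Finally, \eqref{eq:steps} also holds with $j^*$ replaced by the first index at which the gap exceeds $1/M$, or by $N$ if there is none. So under (c) the largest step also tends to $0$ in probability, and the iterates provide the chains in (b).
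\end{proof}

\subsection{Gaussian post-distributions}

Here the size parameter is $k\Lambda/\sigma$, to which we add $1/\bar\beta+1/\tau_0+\tau_1$ for Theorem~\ref{thm:sweep}. The number $M$ is chosen last, as a large power of it. Call $\theta=(\mu,A)$ \emph{moderate} if $|\theta|\lesssim1$ and $\|A^{-1}\|\lesssim1$. We use four facts.

\begin{itemize}
\item[(F1)] The function $I_\xi$ is $\frac12$-strongly convex in $\theta$, by \eqref{eq:info} and the bound on the precision of $P_\xi$. Hence $|\theta-o_\xi|^2\le4I_\xi(\theta)$.

\item[(F2)] Let $|\theta|\lesssim1$, and let $a\le1$ be an eigenvalue of $A$ with unit eigenvector $v$, taken to be a coordinate vector in the diagonal case. Replacing $A$ by $A+7a\,vv^\top$ changes $I_\xi$ by $-\log8+O(a)$. It changes $\bar L$ by $O(a)$, because the estimate \eqref{eq:estimate} has second moment $O(1)$ whenever $|\theta|\lesssim1$.

\item[(F3)] Within distance $\gtrsim1$ of a moderate $\theta$ and of $\xi\in[0,1]^d$, the derivatives up to order $4$ of $\bar L(\theta)$, $I_\xi(\theta)$ and $o_\xi$ are $O(1)$. The last two are explicit. For $\bar L$, differentiate the Gaussian density: each partial derivative equals $\E[L(\mu+AZ)\Pi(Z)]$ for a polynomial $\Pi$ with $|\Pi(Z)|\lesssim(1+|Z|)^8$.

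\item[(F4)] Moderate $\theta,\theta'$ satisfy $|\theta-\theta'|\lesssim|\bar T(\theta)-\bar T(\theta')|$. Indeed, $\bar T(\theta)=(\mu,A^2+\pi(\mu\mu^\top))$, and $\tr\big((A^2-A'^2)(A-A')\big)=\tr\big((A+A')(A-A')^2\big)\gtrsim|A-A'|^2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
The minimum is attained because $I_\xi$ has compact sublevel sets. Let $\theta$ have gap at most $1$. Comparison with $o_\xi$ gives $I_\xi(\theta)\lesssim1$, since the losses are non-negative. By (F1), $|\theta|\lesssim1$. If $A$ had a small eigenvalue, (F2) would lower $f$ by more than $1$. So $\theta$ is moderate. Now (F3) gives (R1), and (F2) and (F3) give the bound on the second moment. Finally, $\nabla_\xi f=-\sigma\bar T(\theta)+\nabla c(\xi)$, so (F4) gives (R2). The last assertion is Theorem~\ref{thm:main} with $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We may assume $\bar\beta\le1$. Let $(t,\xi,u)\in\Near_{1/M}$, so that $1/2\le|u|\le3/2$. Write $\tau=\tau(t)$, $I=I_\xi$ and $\theta=\Psi(t,\xi,u)=o_\xi+\rho u$. By the definition of $\Xi$, every $\theta'$ with $I(\theta')\le\tau$ satisfies
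\begin{equation}
\label{eq:slope}
\bar L(\theta')+\bar\beta I(\theta')\ge S_\xi(\tau)+\bar\beta\tau\ge\bar L(\theta)+\bar\beta I(\theta)-1/M.
\end{equation}

\emph{Condition (R1).} By (F1), (F2) and \eqref{eq:slope}, $\theta$ is moderate. Convexity gives $\rho\,u\cdot\nabla I(\theta)\ge\tau\ge\tau_0$. Both $\rho$ and $u\cdot\nabla I(\theta)$ are $O(1)$, so both are $\gtrsim1$. Apply the implicit function theorem to the scalar equation $I_\xi(o_\xi+\rho u)=\tau(t)$. By (F3), it shows that $\Psi$ has derivatives $O(1)$ up to order $4$ on a ball of radius $\gtrsim1$. This gives (R1) and the bound on the second moment.

\emph{The multiplier.} Write $\nabla\bar L(\theta)=-\beta\nabla I(\theta)+e$, with $\beta$ chosen so that $e\cdot u=0$. Taking $\theta'=\theta-su$ in \eqref{eq:slope}, with $s=M^{-1/2}$, gives
\[
s(\beta-\bar\beta)\,u\cdot\nabla I(\theta)\ge-O(s^2).
\]
So $\beta\ge\bar\beta/2$. Differentiating the identity $I_\xi(\Psi)=\tau$ gives $(D_u\Psi)^\top\nabla I=0$ and $(D_\xi\Psi)^\top\nabla I=\sigma\zeta$, where $\zeta=\bar T(\theta)-\bar T(o_\xi)$. Hence
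\[
\nabla_uf=\rho e+2(|u|-1)\frac{u}{|u|},\qquad \nabla_\xi f=-\sigma\beta\zeta+O(|e|).
\]
The two terms of $\nabla_uf$ are orthogonal, so $|e|+\big||u|-1\big|\lesssim|\nabla_uf|$.

\emph{Condition (R2).} Let $u'$ be a second near-minimizer for the same $(t,\xi)$, and mark its quantities with primes. Let $E$ be the bracket on the right of (R2). Since $|u-u'|\le3$, we may assume that $E$ is small. By symmetry, assume $\lambda=\beta/\beta'\ge1$. The formulas above give $|\lambda\zeta-\zeta'|\lesssim E$.

As in any exponential family, the information is a convex function $\varphi$ of the mean parameter $\zeta$. It has $\varphi(0)=0$, and its gradient is $O(1)$ within distance $\gtrsim1$ of $\zeta'$. Therefore
\[
\lambda\tau=\lambda\varphi(\zeta)\le\varphi(\lambda\zeta)\le\varphi(\zeta')+O(E)=\tau+O(E).
\]
So $\lambda-1\lesssim E$ and $|\zeta-\zeta'|\lesssim E$. By (F4), $|\theta-\theta'|\lesssim E$. Since $\rho\gtrsim1$, the directions of $u$ and $u'$ differ by $O(E)$, and so do their lengths. This proves (R2).

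A path of minimizers $\theta$ of $S_\xi$ gives the path of minimizers $u=(\theta-o_\xi)/|\theta-o_\xi|$ of $f$, so Theorem~\ref{thm:main} applies with $h=0$.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Here the size parameter is $k$. Let $R=C_0m^2$ for a large absolute constant $C_0$, and let $a=1/(10^4mR^2)$. Fix a smooth non-decreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Group the weights in pairs $(w_{i1},w_{i2})$, and define
\begin{align*}
\ell(w_1,w_2)&=w_1^2w_2^2-(1+2aR)(w_1^2+w_2^2)+\tfrac a3\big(w_1^4+6w_1^2w_2^2+w_2^4\big),\\
\Phi_u(w)&=\prod_{i=1}^m\phi\big(u_i(w_{i1}^2-w_{i2}^2)\big),\\
L_u(w)&=\sum_{i=1}^m\ell(w_{i1},w_{i2})-\eps\,\Phi_u(w)+c_0.
\end{align*}
Here $\eps$ is a sufficiently negative fixed power of $k$, and $c_0\lesssim1$ makes the losses non-negative. They are admissible as stated.

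Put $b=\beta/2\ge1$. For a Gaussian $Q$ with mean $\mu$ and covariance $\Sigma$, the Lagrangian equals $F_b(Q)-\eps\,\E_Q\Phi_u$ up to a constant, where
\[
F_b(Q)=\sum_i\E_Q\,\ell(w_{i1},w_{i2})+b\big(|\mu|^2+\tr\Sigma-\log\det\Sigma\big).
\]
For a pair with variances $s_1,s_2$, write $x=s_1+s_2$ and $y=\sqrt{s_1s_2}$. Let $Q^\circ$ be the centered diagonal Gaussian with the same variances as $Q$. Then $F_b(Q^\circ)=\sum_iW_b(x_i,y_i)$, where
\[
W_b(x,y)=y^2-2b\log y+ax^2+(b-1-2aR)x.
\]

If the pair has means $\mu_1,\mu_2$ and covariance $c$, then
\begin{equation}
\label{eq:isserlis}
\begin{aligned}
\E w_1^2w_2^2&=s_1s_2+s_1\mu_2^2+s_2\mu_1^2+\mu_1^2\mu_2^2+2c^2+4c\mu_1\mu_2\\
&\ge s_1s_2+\tfrac13\big(s_1\mu_2^2+s_2\mu_1^2\big).
\end{aligned}
\end{equation}
The inequality follows from $s_1\mu_2^2+s_2\mu_1^2\ge2|c\mu_1\mu_2|$ and $\mu_1^2\mu_2^2+2c^2\ge2\sqrt2\,|c\mu_1\mu_2|$.

\emph{Step 1: a priori bounds.} Let $Q$ minimize either the Lagrangian or $F_b$. Since $0\le\Phi_u\le1$, we have $F_b(Q)\le F_b(P_0)+\eps$. As $\ell\ge-O(1)$, this gives $\KL(Q\|P_0)\lesssim1/b$, so $|\mu|$ and $\|\Sigma\|$ are $O(1)$.

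Next use \eqref{eq:isserlis}, Hadamard's inequality, $x\ge2y$, and $\frac a3w^4-2aRw^2\ge-3aR^2$. Since $F_b(P_0)\le m(2b-1)$, we get
\[
\sum_i\big[(y_i^2-1-2\log y_i)+2(b-1)(y_i-1-\log y_i)\big]\le6maR^2+\eps\le0.01.
\]
All terms are non-negative, so $y_i\in[1/2,2]$ for every $i$.

\emph{Step 2: $Q$ is centered and diagonal.} Use \eqref{eq:isserlis} and $\E w_1^4\ge3s_1^2+6s_1\mu_1^2$. In the resulting lower bound for $F_b(Q)-F_b(Q^\circ)$, the coefficient of $\mu_1^2$ is at least
\[
s_2/3+2as_1-2aR\ge2y\sqrt{2a/3}-2aR\ge\sqrt a/2,
\]
and likewise for $\mu_2^2$. Let $\Omega$ be the correlation matrix of $Q$. Its eigenvalues sum to $k$, so $-\log\det\Omega\ge|\Omega-\Id|^2/(2k)$ in the Frobenius norm. Thus
\[
F_b(Q)-F_b(Q^\circ)\ge\tfrac{\sqrt a}{2}|\mu|^2-\log\det\Omega\gtrsim|\mu|^2+|\Sigma-\Sigma^\circ|^2.
\]
The function $\Phi_u$ is even in each coordinate. So the first derivatives of $\E_Q\Phi_u$ in $\mu$ and in the off-diagonal entries of $\Sigma$ vanish at $Q^\circ$. The second derivatives are, up to constants, expectations of derivatives of $\Phi_u$ of order at most $4$, and they are $O(1)$ on the segment from $(0,\Sigma^\circ)$ to $(\mu,\Sigma)$. Hence
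\[
|\E_Q\Phi_u-\E_{Q^\circ}\Phi_u|\lesssim|\mu|^2+|\Sigma-\Sigma^\circ|^2.
\]
As $\eps$ is small, $Q=Q^\circ$.

\emph{Step 3: orientation.} By swapping weights within pairs, assume $u=(1,\dots,1)$. For a centered diagonal $Q$ we have
\[
\E_Q\Phi_u=\nu:=\prod_i\chi(s_{i1},s_{i2}),\qquad \chi(s_1,s_2)=\E\,\phi(s_1Z_1^2-s_2Z_2^2).
\]
The function $\chi$ is positive, strictly increasing in $s_1$ and decreasing in $s_2$, while $W_b$ is symmetric in them. So a minimizer of the Lagrangian has $s_{i1}\ge s_{i2}$ for all $i$. It is then determined by the numbers $(x_i,y_i)$, which lie in a compact convex set
\[
\mathcal R=\{1/2\le y_i\le2,\ \ 2y_i\le x_i\le K_0\ \text{ for all }i\},\qquad 5\le K_0\lesssim1.
\]

\emph{Step 4: uniqueness and continuity.} On $\mathcal R$, the difference $z=s_1-s_2=\sqrt{(x-2y)(x+2y)}$ is a concave function of $(x,y)$. Regard $\chi$ as a function of $(x,z)$. We have $s_1\ge1/2$ and $s_2\le2$, so $\chi\ge\chi(1/2,2)$, and the first two derivatives of $\log\chi$ are bounded. Moreover,
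\[
\partial_z\log\chi\ge\partial_z\chi=\tfrac12\,\E\big[\phi'(s_1Z_1^2-s_2Z_2^2)(Z_1^2+Z_2^2)\big]\gtrsim1.
\]
Indeed, given any value of $Z_2$ with $1\le|Z_2|\le2$, the argument of $\phi'$ has density $\gtrsim1$ on $[0,1]$.

Differentiate along a line in the interior of $\mathcal R$. Since $\ddot z_i\le0$, there is $K\lesssim1$ with
\[
\ddot\nu/\nu\le\sum_i\big[K(\dot x_i^2+\dot z_i^2)+\ddot z_i/K\big],\qquad z_i\ddot z_i=\dot x_i^2-4\dot y_i^2-\dot z_i^2.
\]
If $\dot z_i^2>2\dot x_i^2$ and $z_i<1/(2K^2)$, then $\ddot z_i\le-K^2\dot z_i^2$, and the $i$-th term is at most $K\dot x_i^2$. Otherwise $\dot z_i^2\lesssim\dot x_i^2+\dot y_i^2$, by the identity $z_i\dot z_i=x_i\dot x_i-4y_i\dot y_i$. As $\nu\le1$, we obtain
\[
\ddot\nu\le O(1)\sum_i(\dot x_i^2+\dot y_i^2).
\]
Each $W_b$ is $2a$-strongly convex and $\eps$ is small, so $\sum_iW_b(x_i,y_i)-\eps\nu$ is strongly convex on $\mathcal R$. The minimizer is therefore unique, and by compactness it is continuous in $b$. By Step 1 it tends to $P_0$ as $b\to\infty$. This proves part 1.

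\emph{Step 5: hardness.} Take $b=1$. By Step 2, $F_1$ is minimized at $x_i=R$ and $y_i=1$. Orient each pair according to $u$. The larger variance is at least $R/2$ and the smaller is at most $1$, so
\[
1-\chi\le\Pr\big(RZ_1^2/2\le1+Z_2^2\big)\le4R^{-1/2}.
\]
For $C_0$ large this gives $\nu\ge3/4$, and the minimum of $F_1-\eps\,\E\Phi_u$ is at most $\min F_1-3\eps/4$. Any $Q$ that exceeds this minimum by less than $\eps/4$ must have $\E_Q\Phi_u>1/2$.

The sets $O_u=\{w:u_i(w_{i1}^2-w_{i2}^2)>0\text{ for all }i\}$ are disjoint, and $\Phi_u$ vanishes outside $O_u$ with all its derivatives. So a given $Q$ is a correct output for at most one $u$. Fix the random choices of the algorithm, and run it on the loss without the term $\Phi_u$. Its $N$ queries meet at most $N$ of the sets $O_u$. For every other $u$, the run on $L_u$ is identical and has the same output. Hence the algorithm succeeds for at most $N+1$ of the $2^m$ values of $u$.
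\end{proof}

\end{document}
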